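# The Best Pairwise Decomposition Bound for Quadratic Programs with Cardinality and Minimum Threshold Constraints: A Submodular Minimization Approach

Claude

*Autonomous unpublished manuscript*

This paper concerns convex quadratic programs with linear, cardinality and minimum threshold constraints whose continuous relaxation is feasible. Zheng, Sun and Li showed that a semidefinite program (SDP) finds the tightest bound obtainable by splitting convex one-variable quadratics off the objective and replacing them by their convex envelopes. Later work treats quadratic pieces in a fixed number of variables. We allow arbitrary continuous pieces in two variables, with a convex quadratic remainder. The best bound is the value of an SDP with infinitely many linear constraints. It does not increase if any number of forest-structured or submodular pieces is also allowed. For rational data, we compute it within ε in time polynomial in the input size and log(1/ε), without a constraint qualification. The main tool is an exact polynomial-time algorithm for minimizing a submodular, possibly nonconvex, quadratic over a box or over semi-continuous variables. With arbitrary continuous pieces in three variables, computing the best bound is NP-hard. For every $k$, there are instances on which our bound is exact while quadratic pieces in $k$ variables leave a gap.

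*Key words:* quadratic programming with semi-continuous variables; perspective reformulation; optimal decomposition; semidefinite program; submodular minimization; roof duality

---

# 1. Introduction

## 1.1. Problem and background

The problem under study is

$$
\text{(P)}\qquad \min\{\,q(x):=x^TQx+c^Tx \mid Ax\le b,\ |\mathrm{supp}(x)|\le K,\ x\in S\,\},
$$

where $Q\succeq0$ has order $n\ge2$, $S=S_1\times\dots\times S_n$, $S_i=\{0\}\cup[\alpha_i,u_i]$ and $0<\alpha_i<u_i$. A standard application is portfolio selection with a limit on the number of assets and minimum buy-in levels.

Let $\chi(x)\in\{0,1\}^n$ be the indicator vector of $\mathrm{supp}(x)$, and put

$$
T=\{(x,y)\mid \alpha_iy_i\le x_i\le u_iy_i,\ 0\le y_i\le1\ \ \forall i\},\qquad
Z=\{(x,y)\in T\mid Ax\le b,\ e^Ty\le K\}.
$$

Problem (P) amounts to minimizing $q$ over the points of $Z$ with binary $y$. Its continuous relaxation (QP) minimizes $q$ over $Z$. We assume throughout that $Z\ne\emptyset$.

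Stronger relaxations come from convex envelopes. For a continuous $f:S\to\Re$ and $(x,y)\in T$, define

$$
\hat f(x,y)=\min\{\mathbb E f(\xi)\mid \xi\text{ random in }S,\ \mathbb E\xi=x,\ \mathbb E\chi(\xi)=y\}.
$$

This function is convex and lower semicontinuous. Adding a linear function of $(x,\chi(x))$ to $f$ adds the same linear function of $(x,y)$ to $\hat f$.

A *decomposition* $\mathcal D$ is an identity

$$
q(x)=x^TRx+\sum_{\ell=1}^r f_\ell(x)\quad(x\in S),\qquad R\succeq0, \tag{1}
$$

with finitely many continuous *pieces* $f_\ell$. It gives the bound

$$
v(\mathcal D)=\min_{(x,y)\in Z}\Big\{x^TRx+\sum_\ell\hat f_\ell(x,y)\Big\}\le v(\mathrm P).
$$

The pieces $d_ix_i^2+c_ix_i$ with $d_i\ge0$ have envelopes $d_ix_i^2/y_i+c_ix_i$. They give the perspective reformulation of Frangioni and Gentile (2006, 2007). Zheng et al. (2014, Theorem 1) proved, under an interior point assumption, that an SDP finds the best vector $d$. Dong et al. (2015) studied a related SDP for sparse regression, and Wu et al. (2015) attained the bound of Zheng et al. with a linearly constrained model.

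Subsequent work enlarged the pieces. Frangioni et al. (2020) used small positive semidefinite blocks. Atamtürk and Gómez (2019) optimized over rank-one pieces of bounded support. Han et al. (2023) gave an SDP that dominates every decomposition into convex two-variable quadratics, for nonnegative variables without upper bounds. These formulations have polynomial size when the pieces are quadratics in a bounded number of variables.

Some pieces with many variables are tractable as well. Examples are convex quadratics with nonpositive off-diagonal entries (Atamtürk and Gómez 2018, Han et al. 2022), with tridiagonal matrices (Liu et al. 2023), or with tree structure (Bhathena et al. 2024). Wei et al. (2024) and Choi et al. (2026) give further hull descriptions. These results concern a given piece. They do not find the best way to extract such pieces from a general $Q$.

## 1.2. Research motivation and main contributions

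We ask how large the class of pieces can be while the best bound remains computable in polynomial time. Call a decomposition *pairwise* if each piece depends on at most two variables. The pieces need not be convex or quadratic.

- The best pairwise bound is the value of a semi-infinite SDP whose one matrix inequality has order $n+1$. It is at least the bound of every decomposition into forest-structured and submodular pieces, however many and however large they are (Theorem 1).
- For rational data, this bound can be computed within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. So can a convex reformulation that attains it within $\varepsilon$ (Theorem 3).
- If $Z$ meets the interior of $T$, the bound remains computable in polynomial time when all quadratic pieces in a fixed number of variables are added (Corollary 1).
- For arbitrary continuous pieces in three variables, the problem is NP-hard (Proposition 1).
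- For every $k$, the pairwise bound is exact on some instances where quadratic pieces in $k$ variables are not (Proposition 2). For diagonally dominant $Q$, it has a guarantee independent of the condition number (Proposition 3).

The two-point description behind Theorem 1 is a form of roof duality (Hammer et al. 1984). We use ideas of Wainwright et al. (2005) on consistent marginals, Ruozzi (2015) on double covers of continuous graphical models, and Kolmogorov (2012) on the tightness of roof duality.

The main difficulty is that separation requires minimizing a *nonconvex* submodular quadratic to high accuracy. General algorithms for continuous submodular minimization take time polynomial in $1/\varepsilon$ (Bach 2019, Axelrod et al. 2020). Exact SDP relaxations are known under a sign condition on the linear term (Kim and Kojima 2003) and in at most three variables (Burer et al. 2025). Theorem 2 solves this problem exactly in polynomial time for rational data. We know of no earlier such algorithm.

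## 1.3. Outline of the paper

Section 2 derives the SDP. Section 3 gives the algorithm and the hardness result. Section 4 compares bounds, and Section 5 concludes.

*Notation*: We write $v(\cdot)$ for an optimal value, $e$ for the all-one vector, $\circ$ for the entrywise product, and $\langle M,X\rangle=\mathrm{tr}(MX)$. For symmetric $M$, the matrix $\bar M$ has entries $\bar M_{ii}=M_{ii}$ and $\bar M_{ij}=-|M_{ij}|$ for $i\ne j$. A function $f$ is *submodular* if $f(x\wedge x')+f(x\vee x')\le f(x)+f(x')$, where $\wedge$ and $\vee$ are the entrywise minimum and maximum. A quadratic with nonpositive cross coefficients is submodular, and adding one-variable functions preserves this property.

# 2. An SDP for the Best Pairwise Decomposition Bound

An *ordered pair* consists of $a,a'\in S$ with $a\le a'$. With it we associate

$$
z=\tfrac12(a+a'),\quad \delta=\tfrac12(a'-a),\quad \bar y=\tfrac12\big(\chi(a)+\chi(a')\big),\quad
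g_M(a,a')=z^TMz+\delta^T\bar M\delta .
$$

Note that $z+\sigma\circ\delta\in S$ for every $\sigma\in\{\pm1\}^n$.

Call a piece $f$ *balanced* if, for each ordered pair, there is $\rho\in\{\pm1\}^n$ such that $\sigma\mapsto f(z+\rho\circ\sigma\circ\delta)$ is submodular on $\{\pm1\}^n$. The following pieces are balanced:

- every function that is submodular after the order of some coordinates is reversed;
- every sum of one-variable functions and of two-variable functions indexed by the edges of a forest.

For the second class, each edge contributes one interaction $J_{ij}\sigma_i\sigma_j$ on the cube. On a forest we can choose $\rho$ with $\rho_i\rho_jJ_{ij}\le0$ on every edge. In particular, every two-variable piece is balanced.

Consider the following program in a symmetric matrix $M$ and variables $\lambda,\eta,s,\pi,\tau$:

$$
\begin{aligned}
(\mathrm{SDP_p})\quad \sup\ &-Ks-\pi-\tau\\
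\text{s.t. }& g_M(a,a')+(c-\lambda)^Tz+s\,e^T\bar y+\pi\ge0\quad\text{for all ordered pairs}, &&(2)\\
&\begin{pmatrix}Q-M&\frac12(\lambda+A^T\eta)\\ \frac12(\lambda+A^T\eta)^T&\tau-\eta^Tb\end{pmatrix}\succeq0,\qquad \eta\ge0,\ s\ge0. &&(3)
\end{aligned}
$$

Since $\delta\ge0$, each constraint in (2) is equivalent to finitely many linear inequalities.

To state the dual, let $\mathcal C$ be the set of points $\omega=(x,y,X)$, with $X$ symmetric, for which there are probability measures $\nu_i$ on $S_i$ and couplings $\nu_{ij}$ of $\nu_i$ and $\nu_j$ ($i<j$) such that

$$
x_i=\int t\,d\nu_i,\quad y_i=\nu_i([\alpha_i,u_i]),\quad X_{ii}=\int t^2d\nu_i,\quad X_{ij}=\int tt'\,d\nu_{ij}.
$$

The set $\mathcal C$ is convex and compact, and its projection on $(x,y)$ is $T$. Define

$$
v^*=\min\{\langle Q,X\rangle+c^Tx\mid \omega\in\mathcal C,\ X\succeq xx^T,\ Ax\le b,\ e^Ty\le K\}. \tag{4}
$$

Product couplings show that (4) is feasible. For a quadratic $p(x)=x^TMx+l^Tx+l_0$, write $p[\omega]=\langle M,X\rangle+l^Tx+l_0$.

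**Lemma 1** *Let $M$ be symmetric.*

*(a) For each $\omega\in\mathcal C$, there is a random ordered pair with $\mathbb Ez=x$, $\mathbb E\bar y=y$ and $\mathbb Eg_M\le\langle M,X\rangle$.*

*(b) For each ordered pair, there is $X$ with $(z,\bar y,X)\in\mathcal C$ and $\langle M,X\rangle=g_M(a,a')$.*

Proof. (a) Let $\theta$ be uniform on $(0,\frac12)$. Let $a_i$ and $a_i'$ be the $\theta$-quantile and the $(1-\theta)$-quantile of $\nu_i$. Then $\mathbb Ez=x$, $\mathbb E\bar y=y$ and $X_{ii}=\mathbb E(z_i^2+\delta_i^2)$.

By the rearrangement inequality, $X_{ij}$ lies between its values under the oppositely ordered and the similarly ordered couplings. That is,

$$
\mathbb E(z_iz_j-\delta_i\delta_j)\le X_{ij}\le\mathbb E(z_iz_j+\delta_i\delta_j).
$$

Hence $M_{ij}X_{ij}\ge\mathbb E(M_{ij}z_iz_j-|M_{ij}|\delta_i\delta_j)$ for $i\ne j$. Summing gives (a).

(b) Let $\nu_i$ put mass $\frac12$ on each of $a_i$ and $a_i'$. Use the similarly ordered coupling if $M_{ij}\le0$, and the oppositely ordered one otherwise. □

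The induction in the next proof is a version of the result of Kolmogorov (2012) that roof duality is the tightest bisubmodular relaxation of a binary quadratic.

**Lemma 2** *If balanced pieces $f_1,\dots,f_r$ sum to a quadratic $p$ on $S$, then $\sum_\ell\hat f_\ell(x,y)\le p[\omega]$ for all $\omega\in\mathcal C$.*

Proof. We first prove a statement on the cube $\{\pm1\}^n$. Suppose that each $\sigma\mapsto F_\ell(\rho^\ell\circ\sigma)$ is submodular and that

$$
\sum_\ell F_\ell(\sigma)=J_0+\sum_iJ_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j.
$$

We claim that

$$
\sum_\ell\tfrac12\big[F_\ell(\rho^\ell)+F_\ell(-\rho^\ell)\big]\le J_0-\sum_{i<j}|J_{ij}|. \tag{5}
$$

In dimension one this is an equality. For the induction step, note that reversing all coordinates preserves submodularity. We may therefore assume $\rho^\ell=(\tilde\rho^\ell,1)$.

Choose $\sigma^0\in\{\pm1\}^{n-1}$ with $J_{in}\sigma^0_i=|J_{in}|$, and put $D_\ell(\sigma)=F_\ell(\sigma,1)-F_\ell(\sigma,-1)$. Submodularity gives $D_\ell(-\tilde\rho^\ell)\ge D_\ell(\sigma^0)$, so

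$$
F_\ell(\rho^\ell)+F_\ell(-\rho^\ell)\le F_\ell(\tilde\rho^\ell,1)+F_\ell(-\tilde\rho^\ell,1)-D_\ell(\sigma^0).
$$

Sum over $\ell$ and apply the induction hypothesis on the face $\sigma_n=1$, where the constant term is $J_0+J_n$. Since $\frac12\sum_\ell D_\ell(\sigma^0)=J_n+\sum_{i<n}|J_{in}|$, we obtain (5).

Now write $p(x)=x^TMx+l^Tx+l_0$. Fix an ordered pair and take $F_\ell(\sigma)=f_\ell(z+\sigma\circ\delta)$. Then $J_0=p(z)+\sum_iM_{ii}\delta_i^2$ and $J_{ij}=2M_{ij}\delta_i\delta_j$. The two points $z\pm\rho^\ell\circ\delta$ have mean $z$ and mean indicator vector $\bar y$. Thus (5) gives

$$
\sum_\ell\hat f_\ell(z,\bar y)\le g_M(a,a')+l^Tz+l_0.
$$

Take expectations over the random pair of Lemma 1(a) and apply Jensen's inequality. □

**Theorem 1** *The following numbers all equal $v^*$:*

*(i) the supremum of $v(\mathcal D)$ over pairwise decompositions;*

*(ii) the supremum of $v(\mathcal D)$ over decompositions with balanced pieces;*

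*(iii) $v(\mathrm{SDP_p})$.*

Proof. Clearly (i) is at most (ii). Let $\omega$ solve (4), and let the pieces in (1) be balanced. Lemma 2 and $x^TRx\le\langle R,X\rangle$ give $v(\mathcal D)\le q[\omega]=v^*$. So (ii) is at most $v^*$.

Next we dualize (4). Use multipliers $\eta\ge0$ and $s\ge0$ for the linear constraints, and $Y\succeq0$ for

$$
\begin{pmatrix}X&x\\x^T&1\end{pmatrix}\succeq0. \tag{6}
$$

Write $Y$ as the matrix in (3), which defines $M$, $\lambda$ and $\tau$. The dual function is

$$
\Phi(Y,\eta,s)=-Ks-\tau+\min_{\omega\in\mathcal C}\{\langle M,X\rangle+(c-\lambda)^Tx+s\,e^Ty\}. \tag{7}
$$

Because $\mathcal C$ is convex and compact, the minimax theorem (Sion 1958) gives $\sup\Phi=v^*$. By Lemma 1, constraint (2) says exactly that the minimum in (7) is at least $-\pi$. Hence (iii) equals $v^*$.

It remains to show that (i) is at least (iii). Fix a feasible point of $(\mathrm{SDP_p})$ and $\varepsilon>0$. Write

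$$
x^TMx+(c-\lambda)^Tx+s\,e^T\chi(x)=\sum_{i<j}p_{ij}(x_i,x_j),
$$

sharing the one-variable terms equally among the pairs. Each $p_{ij}$ is continuous on $S_i\times S_j$, since the thresholds are positive.

Let $\psi_{ij}$, for $i\ne j$, range over continuous functions on $S_i$ with $\sum_{j\ne i}\psi_{ij}=0$ for each $i$. Put

$$
f_{ij}=p_{ij}+\psi_{ij}(x_i)+\psi_{ji}(x_j).
$$

For arbitrary probability measures $\nu_{ij}$ on $S_i\times S_j$, the supremum of $\sum\int f_{ij}\,d\nu_{ij}$ over $\psi$ is infinite unless the marginals agree. If they agree, it equals $\sum\int p_{ij}\,d\nu_{ij}$, which is at least $-\pi$. The measures form a weakly compact convex set, so the minimax theorem supplies $\psi$ with

$$
\sum_{i<j}\min f_{ij}\ge-\pi-\varepsilon .
$$

Take $R=Q-M$, the pieces $f_{ij}$, and the pieces $\lambda_ix_i-s\chi_i(x)$. This is a pairwise decomposition. Its relaxed objective is at least $q_0(x,y)-\varepsilon$, where

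$$
q_0(x,y)=x^T(Q-M)x+\lambda^Tx-s\,e^Ty-\pi .
$$

On $Z$, constraint (3) gives

$$
q_0(x,y)\ge\eta^T(b-Ax)-\tau-s\,e^Ty-\pi\ge-Ks-\pi-\tau. \tag{8}
$$

Letting $\varepsilon\to0$ completes the proof. □

**Remark 1** Restrict $M$ to $\mathrm{diag}(d)$ with $d\ge0$. Then (2) separates by coordinates, and the $\mathcal S$-lemma turns it into $n$ matrix inequalities of order two. The result is the SDP in Theorem 1 of Zheng et al. (2014).

# 3. Solving the SDP via Submodular Minimization

To evaluate (7), we need to solve problems of the form

$$
\text{(SQ)}\qquad G^*=\min\Big\{G(t):=t^THt+l^Tt+\sum_{i=1}^p\phi_i(t_i)\ \Big|\ t_i\in V_i,\ i=1,\dots,p\Big\}.
$$

Here $H$ is symmetric with $H_{ij}\le0$ for $i\ne j$, and its diagonal is arbitrary. Each $V_i$ is given as a finite union of disjoint compact intervals, which may be single points. The function $\phi_i$ is constant on each of these intervals.

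We use three known facts.

- A rational convex quadratic program can be solved exactly in polynomial time (Kozlov et al. 1979).
- Consider a family of subsets of a finite set, specified by forced elements, forbidden elements and implications between elements. A rational submodular function on this family can be minimized in polynomial time from a value oracle (Grötschel et al. 1988, Schrijver 2000).
- Suppose each coordinate has a list of compact intervals ordered from left to right, overlapping at most in endpoints. The minimum of a submodular function over a product of these intervals is submodular in the interval indices (Topkis 1978). To see this, apply the submodular inequality to minimizers in two such products.

The algorithm rests on two observations. On a suitably graded grid, a box with a nearly optimal value has little negative curvature. Moreover, nearly optimal boxes generate a lattice of boxes that are still nearly optimal. We combine these observations with the underestimator of Adjiman et al. (1998). As in Iwata et al. (2001), progress is recorded through implications.

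**Theorem 2** *For rational data, a global minimizer of* (SQ) *can be computed exactly in polynomial time.*

Proof. *Step 1: a minimizer of small size.* Choose a minimizer $t^*$ with as many coordinates as possible at interval endpoints, and let $F$ index the other coordinates. The gradient in these coordinates vanishes, and $H_{FF}\succeq0$. If $H_{FF}$ were singular, we could move along its kernel until another coordinate reached an endpoint. So $H_{FF}\succ0$, and $t^*_F$ solves a nonsingular rational system (cf. Vavasis 1990).

By Cramer's rule, we can compute a polynomially bounded integer $L$ with these properties:

- $G^*$ is rational with denominator at most $2^L$;
- $G-G^*\le2^L$ on the feasible set;
- for $i\in F$, the distance from $t_i^*$ to either end of its interval is at least $2^{-L}$ times the length of that interval.

*Step 2: cells and curvature.* Declare every interval endpoint a *cell* of width zero. Identify each nondegenerate interval affinely with $[0,1]$, and add the cells

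$$
[2^{-j-1},2^{-j}],\qquad[1-2^{-j},1-2^{-j-1}],\qquad j=1,\dots,L.
$$

A point in a cell of width $w$ stays in its original interval when moved by at most $w$.

A *box* is a choice of one cell for each coordinate. Some box $B^*$ contains $t^*$. The function $h(B)=\min_BG-G^*$ is nonnegative and submodular, so

$$
h(B\wedge B')\le h(B)+h(B'),\qquad h(B\vee B')\le h(B)+h(B'). \tag{9}
$$

Let $B$ have widths $w_i$, and let $t$ minimize $G$ on $B$. If $|\xi_i|\le w_i$ for all $i$, then $t\pm\xi$ are feasible and have the same values $\phi_i$ as $t$. Hence

$$
G^*\le\tfrac12\big[G(t+\xi)+G(t-\xi)\big]=G(t)+\xi^TH\xi .
$$

This applies in particular when $\xi$ is supported on $\{i\mid w_i>0\}$ and $\sum\xi_i^2/w_i^2=1$. By homogeneity,

$$
\xi^TH\xi+h(B)\sum_{i:w_i>0}\xi_i^2/w_i^2\ge0\quad\text{for all }\xi\text{ supported on }\{i\mid w_i>0\}. \tag{10}
$$

*Step 3: lattices of boxes.* Let $E$ consist of the cells of all coordinates and one dummy element, and let $N=|E|$. Encode a box by the set of cells at or below its chosen cell in each coordinate. This set is nonempty and omits the dummy. The operations $\wedge$ and $\vee$ become intersection and union.

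Let $\mathcal W$ be a nonempty list of boxes. We claim that a box $B$ belongs to the lattice generated by $\mathcal W$ if and only if, for all $I\in B$ and $I'\in E\setminus B$, some $W_{II'}\in\mathcal W$ contains $I$ and omits $I'$. The condition is necessary because an implication $I\Rightarrow I'$ is preserved by unions and intersections. It is sufficient because it gives

$$
B=\bigcup_{I\in B}\ \bigcap_{I'\notin B}W_{II'} .
$$

The generated lattice therefore has an explicit description by implications. By (9), each of its members satisfies

$$
h(B)\le N^2\max_{W\in\mathcal W}h(W). \tag{11}
$$

*Step 4: one scaling phase.* We maintain a lattice $\mathcal L$ of boxes and a number $\Delta$ such that

$$
B^*\in\mathcal L,\qquad h(B)\le\Delta\quad\text{for all }B\in\mathcal L. \tag{12}
$$

Initially $\mathcal L$ contains all boxes and $\Delta=2^L$. We show how to halve $\Delta$ in polynomial time.

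Split every cell of width $w>0$ into $pN$ equal subcells. On a subcell $[t^-,t^+]$ of coordinate $i$, put

$$
\beta_i(t)=(t-t^-)(t^+-t)/w^2 .
$$

Set $\beta_i=0$ elsewhere. These definitions agree at shared endpoints. The function

$$
G_\Delta(t)=G(t)-\Delta\sum_i\beta_i(t_i)
$$

is submodular and satisfies

$$
0\le G-G_\Delta\le\zeta:=\Delta/(4N^2).
$$

By (10) and (12), $G_\Delta$ is a convex quadratic on every sub-box of a member of $\mathcal L$. Its minimum on such a sub-box can thus be computed exactly, and this minimum is a submodular function of the sub-box.

For each $I,I'\in E$, consider the sub-boxes whose parent box lies in $\mathcal L$, contains $I$ and omits $I'$. Encode sub-boxes as in Step 3. A parent contains a cell exactly when its sub-box contains the first subcell of that cell. The family is therefore specified by implications and by forced and forbidden elements.

Whenever the family is nonempty, minimize $G_\Delta$ over it by submodular minimization. Let $\mu_{II'}$ be the minimum, and let $W_{II'}$ be the parent of a minimizing sub-box. Put $\mu=\min\mu_{II'}$. Since $B^*\in\mathcal L$,

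$$
G^*-\zeta\le\mu\le G^*. \tag{13}
$$

Let $\mathcal W$ consist of the boxes $W_{II'}$ with $\mu_{II'}\le\mu+\zeta$, and let $\mathcal L'$ be the lattice they generate.

If $I\in B^*$ and $I'\notin B^*$, then $\mu_{II'}\le G^*\le\mu+\zeta$. So $B^*\in\mathcal L'$ by Step 3. Every $W\in\mathcal W$ has $h(W)\le\mu+2\zeta-G^*\le2\zeta$. By (11), $h\le2N^2\zeta=\Delta/2$ on $\mathcal L'$. Thus (12) holds for $\mathcal L'$ and $\Delta/2$.

*Step 5: exact recovery.* After $3L+2$ phases, (13) locates $G^*$ within less than $2^{-2L-1}$. Continued fractions then recover it exactly. All numbers used have polynomial size.

To find a minimizer, process the coordinates in turn. Fix $t_i$ at an endpoint if some endpoint preserves the optimal value. Otherwise, restrict $t_i$ to one interval that preserves it. At the end, every minimizer has all unfixed coordinates in the interiors of their intervals. By Step 1, these coordinates solve a nonsingular linear system. □

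To solve $(\mathrm{SDP_p})$ we also need a bound on its multipliers. In the rest of this section the data are rational, and $O(\cdot)$ hides a computable factor whose logarithm is polynomial in the input size.

For $\omega\in\mathcal C$, let $\gamma(\omega)$ be the smallest $\gamma\ge0$ such that $Ax\le b+\gamma e$, $e^Ty\le K+\gamma$, and the matrix in (6) is $\succeq-\gamma I$.

**Lemma 3** *Every $\omega\in\mathcal C$ is within distance $O(\gamma(\omega)^{1/4})$ of a feasible point of (4).*

Proof. Put $\gamma=\gamma(\omega)$, which is $O(1)$. By the error bound for linear inequalities (Hoffman 1952), some $(x',y')\in Z$ is within $O(\gamma)$ of $(x,y)$.

We modify each coordinate in two stages. First, move mass $|y_i'-y_i|$ from the nonzero values to $0$, or from $0$ to $\alpha_i$, so that the nonzero mass becomes $y_i'$. The mean is now within $O(\gamma)$ of $x_i'$. Second, contract the nonzero values toward $\alpha_i$ or toward $u_i$ until the mean is $x_i'$. This is possible because $\alpha_iy_i'\le x_i'\le u_iy_i'$.

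The second stage moves all values in one direction, so the total expected displacement is $O(\gamma)$. Apply these random maps independently to the two coordinates of each coupling. We obtain $(x',y',X')\in\mathcal C$ within $O(\gamma)$ of $\omega$. Hence $C:=X'-x'x'^T\succeq-\gamma'I$ for some nonnegative $\gamma'=O(\gamma)$.

Let $\theta=\min\{1,\sqrt{\gamma'}\}$ and $J=\{i\mid C_{ii}\ge\theta\}$. For $i,j\in J$, mix the coupling with the product coupling, giving the latter weight $\theta$. For all other pairs, use the product coupling.

The new covariance matrix is block diagonal. Outside $J$ it is diagonal and nonnegative. Its block on $J$ is $(1-\theta)C_{JJ}+\theta\,\mathrm{diag}(C_{ii})_{i\in J}$, whose eigenvalues are at least $\theta^2-(1-\theta)\gamma'\ge0$. So the new point is feasible. Since $C_{ij}^2\le C_{ii}C_{jj}$, every entry has changed by $O(\sqrt\theta)=O(\gamma^{1/4})$. □

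**Theorem 3** *For rational data and rational $\varepsilon\in(0,1)$, a feasible point of $(\mathrm{SDP_p})$ with value at least $v^*-\varepsilon$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. With $q_0$ formed from this point, the convex mixed-integer program*

$$
\min\big\{\max\{q(x),q_0(x,y)\}\ \big|\ (x,y)\in Z,\ y\in\{0,1\}^n\big\}
$$

*is equivalent to* (P) *and has continuous bound at least $v^*-\varepsilon$.*

Proof. By Lemma 1, evaluating (7) means minimizing $g_M(a,a')+(c-\lambda)^Tz+s\,e^T\bar y$ over ordered pairs. The restriction $a\le a'$ can be dropped. Indeed, sorting each $(a_i,a_i')$ preserves $z$ and $\bar y$ and replaces $\delta$ by $|\delta|$, which does not increase $g_M$. Now

$$
g_M(a,a')=\tfrac12\sum_iM_{ii}(a_i^2+a_i'^2)+\sum_{\substack{i<j\\M_{ij}\le0}}M_{ij}(a_ia_j+a_i'a_j')+\sum_{\substack{i<j\\M_{ij}>0}}M_{ij}(a_ia_j'+a_i'a_j).
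$$

In the variables $t=(a,-a')$, every cross coefficient is nonpositive. The minimization is therefore an instance of (SQ). By Theorem 2, we can compute $\Phi$ and a supergradient exactly in polynomial time.

Restrict the multipliers to the convex body

$$
\{(Y,\eta,s)\mid Y\succeq0,\ \eta\ge0,\ s\ge0,\ \mathrm{tr}\,Y+e^T\eta+s\le\Gamma\}.
$$

By the minimax theorem, the maximum of $\Phi$ on this body is $\min_{\omega\in\mathcal C}\{q[\omega]+\Gamma\gamma(\omega)\}$. Lemma 3 gives $q[\omega]\ge v^*-\Lambda\gamma(\omega)^{1/4}$ with $\Lambda=O(1)$. For all $\gamma\ge0$,

$$
\Gamma\gamma-\Lambda\gamma^{1/4}\ge-\Lambda^{4/3}\Gamma^{-1/3}.
$$

With $\Gamma=8\Lambda^4/\varepsilon^3$, the restricted maximum is therefore at least $v^*-\varepsilon/2$.

The body has explicit inner and outer balls and a polynomial-time separation routine. The function $\Phi$ is concave with Lipschitz constant $O(1)$. The ellipsoid method thus finds a rational $\varepsilon/2$-maximizer in the body within the stated time (Grötschel et al. 1988). Setting $-\pi$ equal to the minimum in (7) gives the required feasible point.

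Finally, (2) with $a=a'=x$ says that $q_0(x,\chi(x))\le q(x)$ on $S$. This proves the equivalence with (P). The continuous bound follows from (8). □

Quadratic pieces of bounded size, as used in the earlier literature, can be optimized jointly with the balanced pieces.

**Corollary 1** *Fix $k$. Suppose that the data are rational and that $Z$ meets the interior of $T$. Allow each piece to be either balanced or an arbitrary quadratic in at most $k$ variables. Then the supremum of $v(\mathcal D)$ can be computed within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

Proof. Let $\mathcal M=\mathrm{conv}\{(x,\chi(x),xx^T)\mid x\in S\}\subseteq\mathcal C$. For $|J|\le k$, let $\omega_J$ and $\mathcal M_J$ denote projections on the entries indexed within $J$. Add the constraints $\omega_J\in\mathcal M_J$ to (4), and call the resulting value $v_k^*$.

At a feasible $\omega$, each quadratic piece in at most $k$ variables satisfies $\hat f(x,y)\le f[\omega]$. The remaining pieces are balanced and sum to a quadratic. Lemma 2 therefore gives $v(\mathcal D)\le v_k^*$.

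For the converse, introduce copies $\omega^J\in\mathcal M_J$ and also dualize the equations $\omega^J=\omega_J$. The dual function consists of a linear minimization over $\mathcal C$ and one over each $\mathcal M_J$. Each of the latter supplies a quadratic piece in $x_J$, together with a linear term in $y_J$ that can be moved to the one-variable pieces. Splitting the part over $\mathcal C$ as in Theorem 1 shows that the supremum is $v_k^*$.

The dual function can be evaluated in polynomial time. For $\mathcal C$, use Theorem 2. For $\mathcal M_J$, enumerate the at most $4^k$ ways of fixing coordinates at $0$, $\alpha_i$, $u_i$ or leaving them free, as in Step 1 of its proof.

It remains to replace Lemma 3. The set $Z$ contains a rational interior point of $T$ of polynomial size. Take the product distribution on $\prod_i\{0,\alpha_i,u_i\}$ with these means, and let $\omega^0$ be its moment point. All its probabilities are at least $1/O(1)$. The functions $1$, $\chi_i$, $x_i$ and $x_ix_j$ ($i\le j$) are linearly independent on this grid. So $\mathcal M$ contains a ball of radius $1/O(1)$ about $\omega^0$.

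Suppose that $\omega\in\mathcal C$ violates the dualized constraints by at most $\gamma$. Replace $(x,y)$ by a point of $Z$ within $O(\gamma)$. The result is within $O(\gamma)$ of each of the convex sets $\mathcal C$, $\{X\succeq xx^T\}$ and $\{\omega_J\in\mathcal M_J\}$. All these sets contain the ball. Mixing in $\omega^0$ with weight $O(\gamma)$ therefore restores feasibility. The penalty and ellipsoid argument of Theorem 3 now applies, with each new multiplier restricted to $[-\Gamma,\Gamma]$. □

Unless $\mathrm P=\mathrm{NP}$, Theorem 3 does not extend to arbitrary pieces in three variables. The reduction uses the familiar chain of partial sums (cf. Bienstock and Muñoz 2018).

**Proposition 1** *Given a rational instance and $\varepsilon>0$, it is NP-hard to compute within $\varepsilon$ the supremum of $v(\mathcal D)$ over decompositions with continuous pieces in at most three variables.*

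Proof. Take a SUBSET SUM instance with positive integers $w_1,\dots,w_r$, where $r\ge2$, and positive integer target $W$. Use variables

$$
\xi_j\in\{0\}\cup[w_j,w_j+1/(2r)]\quad(j\le r),\qquad z_j\in\{0\}\cup[1,W+1]\quad(1\le j<r).
$$

Set $K=n$ and omit the linear constraints. With constants $z_0=0$ and $z_r=W$, define $q$ by

$$
q+W^2=\sum_{j=1}^r(z_j-z_{j-1}-\xi_j)^2 .
$$

For a yes-instance, the minimum of this sum is $0$. For a no-instance, $|W-\sum_j\xi_j|\ge\frac12$, so the minimum is at least $1/(4r)$ by the Cauchy–Schwarz inequality.

Let $P_j(z_j)$ be the minimum of the sum of the first $j$ squares given $z_j$, and put $P_0=0$. The pieces

$$
f_j=(z_j-z_{j-1}-\xi_j)^2+P_{j-1}(z_{j-1})-P_j(z_j)
$$

are continuous and nonnegative, and they sum to $q-v(\mathrm P)$. Together with a constant piece and $R=0$, they give $v(\mathcal D)=v(\mathrm P)$. Accuracy $1/(9r)$ therefore decides the instance. □

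# 4. Comparison of Continuous Bounds

## 4.1. Quadratic pieces of bounded size

By Theorem 1, $v^*$ is at least the bound of every diagonal or $2\times2$ decomposition. We now show that quadratic pieces of no fixed size can always match it.

**Proposition 2** *Let $k\ge1$, $n>k(k+5)/2$ and $1\le K<n$ be integers. There is a rational instance of* (P) *with $Q\succ0$ and no linear constraints such that $v^*=v(\mathrm P)$, while the supremum of $v(\mathcal D)$ over decompositions with quadratic pieces in at most $k$ variables is strictly smaller.*

Proof. Let $U$ be upper triangular, with unit diagonal and all entries above the diagonal equal to $-\theta$. For small rational $\theta>0$, two properties hold:

- $Q=U^TU$ has negative off-diagonal entries;
- $W=U^{-1}$ is positive on and above the diagonal.

Both persist under small changes of the first row of $W$, with $U=W^{-1}$. We choose that row below.

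Put $q(x)=\|Ux-e\|^2-n$. For $0\le t\le n$, let $x^t$ be the sum of the first $t$ columns of $W$. Its support is $[t]:=\{1,\dots,t\}$, and $q(x^t)=-t$. Choose rational $\alpha,u$ such that every $x^t$ lies in $S$.

The set function $G(J)=\min\{q(x)\mid x\ge0,\ \mathrm{supp}(x)\subseteq J\}$ is submodular. Triangularity gives $G([t])=-t$. Hence

$$
G(J)=\sum_{j\in J}\big[G(J\cap[j])-G(J\cap[j-1])\big]\ge\sum_{j\in J}\big[G([j])-G([j-1])\big]=-|J|.
$$

It follows that $\hat q(x,y)\ge-e^Ty$. Since $q$ is itself a balanced piece and $x^K$ is feasible, $v^*=v(\mathrm P)=-K$.

Fix $J\ni1$ with $|J|=k$. Consider the functions $1$, $\chi_i$, $x_i$ and $x_ix_j$ for $i\le j$ in $J$, other than $x_1^2$. There are $k(k+5)/2<n$ of them. We want $x_1^2$ to lie outside their span on $\{x^0,\dots,x^n\}$.

Keep the other rows of $W$ fixed. For given coefficients, a linear dependence makes each of $x_1^1,\dots,x_1^n$ a root of a fixed monic quadratic. The vectors $(x_1^t)_{t=1}^n$ that admit a dependence thus form a semialgebraic set of dimension less than $n$. These vectors are the partial sums of the first row of $W$, so they range over an open set. We can therefore choose a rational first row that avoids a dependence for every $J$.

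Take a distribution on $x^0,\dots,x^n$ with positive weights and mean index $K$. Let $\omega=(x,y,X)$ be its moment point. Then $(x,y)\in Z$ and $q[\omega]=-K$. Also $X\succ xx^T$, because the points are affinely independent.

Obtain $\tilde\omega=(x,y,\tilde X)$ by decreasing $X_{11}$ by a small $\gamma>0$. For each $J\ni1$ of size $k$, our choice of $W$ gives a signed change of weights that lowers the mean of $x_1^2$ and preserves the means of all the other listed functions. For small $\gamma$, the weights stay positive. Thus $\tilde\omega_J\in\mathcal M_J$ for all $|J|\le k$, and still $\tilde X\succeq xx^T$.

Every decomposition with quadratic pieces in at most $k$ variables therefore satisfies

$$
v(\mathcal D)\le\langle R,\tilde X\rangle+\sum_\ell f_\ell[\tilde\omega]=q[\tilde\omega]=-K-\gamma Q_{11}.\qquad\square
$$

## 4.2. A guarantee for the pairwise bound

Define

$$
v_{\rm env}(K,\alpha)=\min\{\mathbb Eq(\xi)\mid \xi_i\in\{0\}\cup[\alpha_i,u_i],\ A\,\mathbb E\xi\le b,\ \mathbb E|\mathrm{supp}(\xi)|\le K\}.
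$$

This is the bound given by the envelope of the whole objective. By Jensen's inequality, no decomposition exceeds it.

**Proposition 3** *Suppose that $M\preceq Q\preceq\kappa M$, where $\kappa\ge1$ and $\bar M\succeq0$. Then*

$$
v^*-v(\mathrm{QP})\ \ge\ \frac1\kappa\big[v_{\rm env}(2K,\alpha/2)-v(\mathrm{QP})\big].
$$

*If also $M=\mathrm{diag}(\rho)\bar M\,\mathrm{diag}(\rho)$ for a sign vector $\rho$, the inequality holds with $v_{\rm env}(K,\alpha)$ in place of $v_{\rm env}(2K,\alpha/2)$. In particular, every diagonally dominant $Q$ satisfies*

$$
v_{\rm env}(2K,\alpha/2)\le v^*\le v_{\rm env}(K,\alpha).
$$

Proof. Let $\omega$ solve (4), take the random pair of Lemma 1(a), and put $\xi=z$. Its coordinates lie in $\{0\}\cup[\alpha_i/2,u_i]$, its mean is $x$, and $|\mathrm{supp}(\xi)|\le2e^T\bar y$. So it is feasible for $v_{\rm env}(2K,\alpha/2)$.

Since $\bar M\succeq0$, we have $\mathbb E\,\xi^TM\xi\le\mathbb Eg_M\le\langle M,X\rangle$. Therefore

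$$
\begin{aligned}
v^*&=q(x)+\langle Q,X-xx^T\rangle\ \ge\ q(x)+\langle M,X-xx^T\rangle\\
&\ge q(x)+\langle M,\mathrm{Cov}\,\xi\rangle\ \ge\ q(x)+\tfrac1\kappa\langle Q,\mathrm{Cov}\,\xi\rangle\\
&=\big(1-\tfrac1\kappa\big)q(x)+\tfrac1\kappa\,\mathbb Eq(\xi).
\end{aligned}
$$

As $q(x)\ge v(\mathrm{QP})$, the first claim follows.

For the second, take $\xi=z\pm\rho\circ\delta$ with an independent fair sign. It is feasible for $v_{\rm env}(K,\alpha)$ and satisfies $\mathbb E\,\xi^TM\xi=\mathbb Eg_M$, so the same calculation applies. For the last claim, take $M=Q$ and $\kappa=1$. □

For example, let $Q$ be the Laplacian of a connected graph. Then $v^*=v_{\rm env}(K,\alpha)$. In contrast, $Qe=0$ forces $d=0$ whenever $d\ge0$ and $Q\succeq\mathrm{diag}(d)$, so the best diagonal decomposition gives only $v(\mathrm{QP})$.

# 5. Concluding Remarks

The optimal decomposition theorem of Zheng et al. (2014) extends from convex one-variable quadratics to all continuous two-variable pieces, and to all balanced pieces of any size. For rational data, the best bound can still be computed to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. For arbitrary three-variable pieces, this is impossible unless $\mathrm P=\mathrm{NP}$.

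These are complexity results. The algorithm nests submodular minimization inside the ellipsoid method, and we have not tested it numerically. It returns the bound and a reformulation, but not the two-variable pieces themselves.

We do not claim that $v^*$ dominates relaxations that multiply the linear constraints together, such as those of Hou et al. (2026), or relaxations with larger moment matrices. The two kinds of strengthening can be combined, since every inequality valid for $\mathcal C$ may be added to any relaxation in the variables $(x,y,X)$.
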